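# Multistage Nonlinear Model Predictive Control on Truncated and Pruned Trees: Exponential Stability and the Shortest Safe Robust Horizon under Small Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multistage nonlinear model predictive control (NMPC) is made tractable by stopping the branching of the scenario tree at a robust horizon. The sensitivity-assisted variant (samNMPC) also prunes the tree. The known guarantee for these schemes is practical stability with softened state constraints. We strengthen it for smooth problems with quadratically bounded costs, a stabilizable linearization and suitably bounded sensitivity steps. The results hold on sublevel sets of the nominal cost, for long prediction horizons and small uncertainty. First, if the origin is an equilibrium for every parameter value, it is robustly exponentially stable. The admissible uncertainty and the rate do not depend on the horizons or the tree. Second, under a backup-input condition and a local sign condition, the problem with hard, untightened state constraints is recursively feasible whenever the tree contains one scenario for each sign pattern of the active constraint sensitivities. Third, omitting the pattern of a constraint that binds alone and nondegenerately causes a violation of first order in the uncertainty. When the decisive pattern binds in this way, the shortest safe robust horizon is given exactly by the last sign change in these patterns.

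*Keywords: Robust Nonlinear Model Predictive Control, Scenario Trees, Recursive Feasibility, Exponential Stability, Sensitivity*

## 1. Introduction

Nonlinear model predictive control is often chosen because it can operate a process close to its constraints. That is also where model errors matter most. Feedback min-max MPC [13] and multistage NMPC [7] address such errors by optimizing over a tree of uncertainty scenarios, with later inputs adapted to earlier realizations.

The full tree grows exponentially, so two reductions are common. The parameters are frozen after a robust horizon $N_r$ shorter than the prediction horizon $N$ [7], and only the scenarios that threaten a constraint are kept [5]. Thombre, Yu, Jäschke and Biegler [16] combine both in samNMPC, where the discarded scenarios enter the objective through sensitivity steps.

The standard theory [8, 9] needs the full tree. For reduced trees, the main theorem of [16] gives input-to-state practical stability (ISpS). Its Lyapunov inequality has an offset proportional to the uncertainty range, even though the origin is assumed to be an equilibrium of every scenario. Feasibility comes from slack variables, so the plant may violate its constraints. The later analysis in [10] also gives ISpS, and assumes feasibility when the tree is truncated. As noted in [14], $N_r=1$ often works in practice without a guarantee.

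Hard guarantees are known for other formulations. These use a tube beyond the robust horizon for linear systems [15], reachable boxes along the whole horizon for monotone systems [4], or offline constraint tightening for linear systems [12]. For nominal MPC, Kuntz and Rawlings [6] prove exponential stability under small mismatch that vanishes at the origin, and Moldenhauer et al. [11] obtain margins that are uniform in the horizon. These two results do not treat scenario trees or robust satisfaction of hard state constraints.

This paper proves three results for the reduced trees themselves. They require smooth data, quadratic cost bounds, a stabilizable linearization, a bound on the sensitivity steps and small uncertainty. The first two hold on sublevel sets of the nominal cost, for all sufficiently large $N$.

- Theorem 1 removes the ISpS offset when the origin is a common equilibrium. It gives exponential stability uniformly over horizons, scenario weights and pruning rules.
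- Theorem 2 adds recursive feasibility with hard constraints, under Assumption 3, for every tree that contains certain sign patterns.
- Theorem 3 shows that a pattern cannot be omitted if its constraint binds in the sense of Definition 4. Corollary 1 then identifies the shortest safe robust horizon.

Several tools are borrowed. Stability from long horizons follows [2] and, on sublevel sets, [1]. Proportional error estimates appear in [6, 11], and [11] also truncates the cost to obtain uniformity in $N$. Selecting scenarios by sensitivity signs is due to [5, 16], and safe sets defined by backup maneuvers are used in [3].

Section 2 formulates the controller and Section 3 introduces the sign patterns. Section 4 contains the main results, Section 5 gives two analytical case studies, and Section 6 concludes.

## 2. Background development

### 2.1. Plant and costs

Consider

$$x_{k+1}=f(x_k,u_k,d_k),\qquad u_k\in\mathbb U,\quad d_k\in\mathbb D=\delta\,\mathbb D_1. \tag{1}$$

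Here $\mathbb D_1$ is a fixed closed box in the unit ball, with the nominal value $0$ in its interior, and $\delta\le1$ is the size of the uncertainty. The sequence $d_k$ is arbitrary in $\mathbb D$. The state constraint set and its penalty are

$$\mathbb X=\{x: g_i(x)\le0,\ i=1,\dots,n_g\},\qquad p(x)=\sum_i\max\{g_i(x),0\}.$$

We write $z_l(x,v,w)$ for the state reached from $x$ after $l$ steps with input sequence $v$ and disturbance sequence $w$. The stage cost is $\varphi$, the terminal cost is $\phi$, and $|\cdot|$ is the Euclidean norm.

**Assumption 1.**

- *The functions $f,g_i,\varphi,\phi$ are twice continuously differentiable, $f(0,0,0)=0$, and the linearization $(A,B)$ of $f$ at the origin is stabilizable.*
- *The set $\mathbb U$ is compact and the terminal set $\mathbb X_f\subset\mathbb X$ is closed. Both contain the origin in their interiors.*
- *For some $a>0$ and all $d\in\mathbb D_1$, we have $\varphi(x,u,d)\ge a(|x|^2+|u|^2)$, $\phi(x,d)\ge0$ and $\varphi(0,0,d)=\phi(0,d)=0$.*

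No terminal Lyapunov function or invariant terminal set is assumed. Define

$$\beta=\max_{d\in\mathbb D}|f(0,0,d)|=O(\delta),\qquad \beta_N=\sqrt N\,\beta .$$

The common-equilibrium setting of [16] corresponds to $\beta=0$.

### 2.2. Ideal and sensitivity-assisted multistage NMPC

A tree is a finite set $\mathbb C$ of scenarios, with sequences $d^c\in\mathbb D^N$ and weights $\omega_c>0$ that sum to one. A subset $\widehat{\mathbb C}$ is *retained*. It always contains the nominal scenario $d^0=0$.

Each discarded scenario uses the nominal variables, $(z^c,v^c):=(z^0,v^0)$, and has a precomputed sensitivity step $\Delta^c=(\Delta z^c,\Delta v^c)$. For retained scenarios, $\Delta^c=0$. At the state $x$, the *soft problem* is

$$
\begin{aligned}
\min\ \ &\sum_{c\in\mathbb C}\omega_c\Big[\sum_{l=0}^{N-1}\big(\varphi(z_l^c+\Delta z_l^c,v_l^c+\Delta v_l^c,d_l^c)+Mp(z_l^c)\big)\\
&\qquad\qquad+\phi(z_N^c+\Delta z_N^c,d^c_{N-1})+M_fp_f(z_N^c)\Big]\\
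\text{s.t.}\ \ &z_0^c=x,\quad z^c_{l+1}=f(z_l^c,v_l^c,d_l^c),\quad v_l^c\in\mathbb U,\\
&v_l^c=v_l^{c'}\ \text{ if } d_j^c=d_j^{c'}\text{ for all }j<l,\qquad c,c'\in\widehat{\mathbb C}.
\end{aligned}\tag{2}
$$

Here $M,M_f\ge0$, and $p_f\ge0$ is continuous and vanishes on $\mathbb X_f$. The *hard problem* adds

$$z_l^c\in\mathbb X\quad(l<N),\qquad z_N^c\in\mathbb X_f,\qquad c\in\widehat{\mathbb C}. \tag{3}$$

The controller applies the common first input $v_0$ of any global minimizer. The tree, weights and steps may change at every sampling time.

Ideal multistage NMPC is the case $\widehat{\mathbb C}=\mathbb C$. Otherwise (2) is samNMPC, with one convention: discarded scenarios carry the nominal slack penalty. Equation (19) of [16] omits this term, but the proof there needs it to identify samNMPC with nominal NMPC at zero uncertainty. The convention has no effect on the hard problem.

**Assumption 2.** *For a fixed constant $\Theta$, every step satisfies $|\Delta^c|\le\Theta(\delta|x|+\beta_N)$.*

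This bound can always be enforced by scaling down a step that is too long. We use no other property of the steps.

Finally, let

$$V_M(x)=\inf_{v}\sum_{l=0}^\infty\big(\varphi(z_l,v_l,0)+Mp(z_l)\big),\qquad z_l=z_l(x,v,0),\quad v_l\in\mathbb U.$$

Let $V_H(x)\ge V_M(x)$ be the same infimum subject to $z_l\in\mathbb X$ for all $l$.

## 3. Critical scenarios and sign patterns

### 3.1. Safe states and inputs

For each constraint $i$, fix an integer $r_i\ge1$ and a *backup input* $u^i\in\mathbb U$. Put $r=\max_ir_i$ and define

$$
\begin{aligned}
h_{i,l}(x,w)&=g_i\big(z_l(x,(u^i,\dots,u^i),w)\big), &&0\le l<r_i,\\
G_{i,l}(x,u,w)&=g_i\big(z_l(x,(u,u^i,\dots,u^i),w)\big), &&1\le l\le r_i,
\end{aligned}
$$

$$\mathbb S_\delta=\{x: h_{i,l}(x,w)\le0\ \text{ for all } i,\ l<r_i,\ w\in\mathbb D^l\}.$$

Then $\mathbb S_\delta\subset\mathbb S_0\subset\mathbb X$.

**Definition 1.** *(Safety) An input $u\in\mathbb U$ is safe at $x$ if $G_{i,l}(x,u,w)\le0$ for all $(i,l)$ and all $w\in\mathbb D^l$. Equivalently, $f(x,u,d)\in\mathbb S_\delta$ for all $d\in\mathbb D$. A pair $(x,u)\in\mathbb S_0\times\mathbb U$ is nominally safe if $G_{i,l}(x,u,0)\le0$ for all $(i,l)$.*

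Call an index $(i,l)$ *inert* if $l<r_i$ and $G_{i,l}$ does not depend on $u$. In that case $G_{i,l}=h_{i,l}$.

**Assumption 3.** *(With radius $R$)*

(a) *For $l<r_i$, we have $h_{i,l}(x,w)\le g_i(z_l(x,v,w))$ for all $x$, $v\in\mathbb U^l$ and $w\in\mathbb D_1^l$.*

(b) *Let $(x,u)$ be nominally safe with $|x|\le R$. Arbitrarily close to $u$ there is $u'\in\mathbb U$ such that, for each $(i,l)$, either $G_{i,l}(x,u',0)<0$, or $l<r_i$ and $G_{i,l}(\cdot,u',\cdot)\equiv h_{i,l}$.*

(c) *If such a pair has $G_{i,l}(x,u,0)=0$ and $(i,l)$ is not inert, then each derivative $\partial G_{i,l}/\partial w_{j,m}$ has constant sign ($+$, $-$ or $0$) near $(x,u,0)$. Here $j$ is the stage and $m$ the parameter.*

Part (a) says that $u^i$ is a best defense of constraint $i$ over fewer than $r_i$ steps. It holds automatically if $r_i$ is the relative degree of $g_i$. It also covers saturated braking, where $r_i$ bounds the braking time.

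Part (b) is a constraint qualification. It follows if the non-inert constraints and the input bounds satisfy the Mangasarian–Fromovitz condition in $u$, and it also allows an input that is saturated at the backup value. Part (c) is a local form of the monotonicity assumed in [16].

Applying (a) at the successor state gives

$$G_{i,l}(x,v_0,w)\le g_i(z_l(x,v,w)),\qquad 1\le l\le r_i. \tag{4}$$

**Lemma 1.** *(Repair) Let Assumptions 1 and 3 hold. For each $\eta>0$ there is $\alpha>0$ with the following property. Suppose that $\delta\le\alpha$, $x\in\mathbb S_\delta$, $|x|\le R+\alpha$, $u\in\mathbb U$ and $G_{i,l}(x,u,0)\le\alpha$ for all $(i,l)$. Then some input within $\eta$ of $u$ is safe at $x$.*

*Proof.* Otherwise there are counterexamples $(\delta_n,x_n,u_n)$ for $\alpha=1/n$. Along a subsequence, $(x_n,u_n)$ converges to a nominally safe pair $(x,u)$ with $|x|\le R$. Take $u'$ from (b) within $\eta/2$ of $u$.

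For large $n$, the indices with $G_{i,l}(x,u',0)<0$ satisfy $G_{i,l}(x_n,u',w)<0$ for all admissible $w$, by continuity. The other indices satisfy $G_{i,l}(x_n,u',w)=h_{i,l}(x_n,w)\le0$. So $u'$ is safe at $x_n$ and lies within $\eta$ of $u_n$, a contradiction. ■

### 3.2. Selecting critical scenarios

**Definition 2.** *(Complete tree) Let $\Sigma$ be the finite set of sign matrices $\sigma=(\sigma_{j,m})_{0\le j<l}$ that occur in Assumption 3(c). A sequence $w$ matches $\sigma$ if $w_{j,m}$ is at its upper bound when $\sigma_{j,m}=+$ and at its lower bound when $\sigma_{j,m}=-$. A tree is complete if each $\sigma\in\Sigma$ is matched by a retained scenario.*

A complete tree needs at most $|\Sigma|+1$ retained scenarios. If each sensitivity has one sign everywhere, then $|\Sigma|\le\sum_ir_i$, whatever the number of parameters.

**Lemma 2.** *(Complete trees give safe inputs) Let Assumptions 1 and 3 hold. There is $\delta_c>0$, independent of the tree and of $N>r$, such that the following holds for $\delta\le\delta_c$. If the tree is complete, $x\in\mathbb S_\delta$ and $|x|\le R$, then the first input of every feasible point of the hard problem is safe at $x$.*

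*Proof.* Otherwise there are $\delta_n\to0$, states $x_n$, feasible first inputs $u_n$ and admissible sequences $w_n$ with $G_{i,l}(x_n,u_n,w_n)>0$. Passing to a subsequence, we may fix $(i,l)$ and assume $(x_n,u_n)\to(x,u)$. The index is not inert, since $x_n\in\mathbb S_{\delta_n}$.

The nominal scenario and (4) show that each $(x_n,u_n)$ is nominally safe. Hence $(x,u)$ is nominally safe and $G_{i,l}(x,u,0)=0$. Let $\sigma$ be its pattern, and let $c$ be a retained scenario of the $n$th tree that matches $\sigma$. For large $n$, part (c) shows that $d^c$ maximizes $G_{i,l}(x_n,u_n,\cdot)$ over the disturbance box. Thus, by (4),

$$0<G_{i,l}(x_n,u_n,w_n)\le G_{i,l}(x_n,u_n,d^c)\le g_i(z_l^c)\le0,$$

a contradiction. ■

A tree has *robust horizon* $N_r$ if $d_j^c=d_{N_r-1}^c$ for all $c$ and $j\ge N_r$. The ideal multistage tree contains all such sequences whose components take minimal, nominal or maximal values.

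**Definition 3.** *(Switching index) Let $s(\sigma)$ be the least $s\ge1$ such that no column of $\sigma$ contains both $+$ and $-$ in the rows $j\ge s-1$. Set*

$$N_r^*=\max_{\sigma\in\Sigma}s(\sigma)\le r,$$

*with $N_r^*=1$ if $\Sigma$ is empty.*

A frozen parameter can sit at either bound, but not at both. So a scenario with robust horizon $N_r$ can match $\sigma$ exactly when $N_r\ge s(\sigma)$.

## 4. Stability properties

### 4.1. Preliminaries

Assumptions 1 and 2 hold throughout. The constants $L$ and $C$ may change from line to line. In Sections 4.1–4.3 they never depend on $\delta$, $N$, $M_f$ or the tree.

**Lemma 3.** *(Local feedback) There are a matrix $K$ and constants $\rho>0$, $\gamma\ge a$ such that the following holds for small $\delta$. From any $|y|\le\rho$, the feedback $v=Kz$ keeps $(z_l,v_l)$ in $\mathbb X_f\times\mathbb U$ for all $l\ge0$. Its cost over $n\le N$ stages, including the terminal cost and any step $|\Delta|\le1$, is at most*

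$$\gamma\big(|y|^2+\beta_N^2+|\Delta|^2\big).$$

*The disturbances in the dynamics and in the costs may be any two sequences in $\mathbb D$. Without disturbances and steps, the bound is $\gamma|y|^2$ for every $n$.*

*Proof.* Choose $K$ and a norm $\|\cdot\|$ in which $A+BK$ is a strict contraction. We have

$$f(z,Kz,d)=f(0,0,d)+(A+BK)z+O(|z|^2+\delta|z|).$$

Hence $\|z_{l+1}\|\le\theta\|z_l\|+L\beta$, with $\theta<1$, on a small ball and for small $\delta$. Since $\beta=O(\delta)$, this ball is invariant for small $\delta$, and $\sum_{l\le n}|z_l|^2\le L(|y|^2+N\beta^2)$. The $\beta$ term is absent for nominal trajectories.

The costs are nonnegative and vanish at the origin, so their gradients vanish there. They are therefore bounded by a multiple of the squared norm on bounded sets. Summation gives the claim. ■

Define the nominal costs

$$J_n(x,v)=\sum_{l<n}\big(\varphi(z_l,v_l,0)+Mp(z_l)\big),\qquad W_n(x)=\min_{v\in\mathbb U^n}J_n(x,v),$$

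where $z_l=z_l(x,v,0)$.

**Lemma 4.** *(Perturbation) Fix $T,R,M$ and $\varepsilon>0$. Let $n\le T$, $|x|\le R$, $|x'-x|\le1$ and $v\in\mathbb U^n$. Apply $v$ from $x'$, with any disturbances from $\mathbb D$ in the dynamics and costs and any step $|\Delta|\le1$. Let $z'$ be the trajectory and $J'$ the sum of its $n$ stage costs and penalties. For small $\delta$,*

$$|J'-J_n(x,v)|+2\gamma|z_n'-z_n|^2\le\varepsilon J_n(x,v)+C\big(|x'-x|^2+|\Delta|^2+\beta^2\big). \tag{5}$$

*Proof.* The case $n=0$ is immediate. Otherwise put

$$\nu^2=|x|^2+|v|^2\le J_n(x,v)/a,\qquad e=|x'-x|+|\Delta|+\beta+\delta\nu.$$

All trajectories lie in a fixed compact set, on which

$$|f(z,v,d)-f(z,v,0)|\le\beta+L\delta(|z|+|v|). \tag{6}$$

Induction gives $|z_l|\le L\nu$ and $|z_l'-z_l|\le Le$.

The gradient of $\varphi$ in $(z,v)$ is $O(|z|+|v|)$, and its Hessian is uniformly continuous. Since $p$ is locally Lipschitz and vanishes near the origin, we also have $|p(z)-p(z')|\le L(|z|+|z'|)|z-z'|$. It follows that

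$$|J'-J_n(x,v)|\le L(\nu+e)e+o(1)\nu^2,$$

where $o(1)\to0$ uniformly as $\delta\to0$. Young's inequality gives (5). ■

Fix a cost level $\bar V>0$ and set

$$R=\sqrt{\bar V/a},\qquad \Gamma=\max\{\gamma,\bar V/\rho^2\},\qquad \mu=a/\Gamma,\qquad \varepsilon=\mu/22,$$

$$T'=\Big\lceil\max\Big\{\frac{\gamma}{a\varepsilon},\frac{4\bar V}{a\rho^2}\Big\}\Big\rceil,\qquad T=T'+r. \tag{7}$$

For the soft problem take $r=1$. Our Lyapunov function is $W=W_T$. It does not depend on the tree, which allows the tree to change online. By Lemma 3,

$$a|x|^2\le W(x)\le\Gamma|x|^2\qquad\text{if }W(x)\le\bar V. \tag{8}$$

Consider a nominal trajectory with at least $T'$ stages and cost $J\le\bar V$. Some stage $\tau<T'$ has $a|z_\tau|^2\le J/T'$, and hence

$$|z_\tau|\le\rho/2,\qquad \gamma|z_\tau|^2\le\varepsilon J. \tag{9}$$

Switching to the local feedback at this stage shows that

$$W(y)\le(1+\varepsilon)W_{T-1}(y)\qquad\text{if }W_{T-1}(y)\le\bar V. \tag{10}$$

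Below, *small uncertainty* means $\max\{\delta,\beta_N\}\le\delta^*$, for a threshold $\delta^*>0$ that is independent of $N$, $M_f$ and the tree. If $W(x)\le\bar V$, Assumption 2 then gives

$$|\Delta^c|^2\le2\Theta^2\big(\delta^2W(x)/a+\beta_N^2\big)\le1. \tag{11}$$

**Lemma 5.** *(Descent) Fix $M$ and $C_1$, and let $N\ge T$. Suppose that $W(x)\le\bar V$ and that the soft or hard problem at $x$ has optimal value at most*

$$(1+4\varepsilon)W(x)+C_1\beta_N^2. \tag{12}$$

*For small uncertainty, every optimal first input $v_0$ and every $d\in\mathbb D$ satisfy*

$$W(f(x,v_0,d))\le(1-\mu/2)W(x)+C\beta_N^2\le\bar V. \tag{13}$$

*Proof.* Put $y=f(x,v_0,0)$ and $Q=\varphi(x,v_0,0)+W_{T-1}(y)$. Keep only the first $T$ stage costs and penalties of each scenario. By (5) and (11), each scenario, retained or not, costs at least

$$(1-\varepsilon)J_T(x,v^c)-\varepsilon W(x)-C\beta_N^2.$$

All scenarios share $v_0$, so $J_T(x,v^c)\ge Q$. Averaging and comparing with (12) gives $(1-\varepsilon)Q\le(1+5\varepsilon)W(x)+C\beta_N^2$. Since $\varepsilon\le1/7$,

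$$Q\le(1+7\varepsilon)W(x)+C\beta_N^2.$$

By (8), $\varphi(x,v_0,0)\ge\mu W(x)$. For small uncertainty it follows that

$$W_{T-1}(y)\le(1-\mu+7\varepsilon)W(x)+C\beta_N^2\le\bar V.$$

In particular, $|y|\le R$ and (10) applies.

Let $x^+=f(x,v_0,d)$. By (6), $|x^+-y|^2\le2\beta^2+L\delta^2Q$. Apply (5) to an optimal sequence for $W(y)$, started from $x^+$. For small uncertainty,

$$
\begin{aligned}
W(x^+)&\le(1+\varepsilon)^2W_{T-1}(y)+\varepsilon W(x)+C\beta_N^2\\
&\le(1-\mu+11\varepsilon)W(x)+C\beta_N^2.
\end{aligned}
$$

Here $11\varepsilon=\mu/2$. Finally, reduce $\delta^*$ so that $C\beta_N^2\le\mu\bar V/2$. ■

### 4.2. Exponential stability with soft constraints

**Theorem 1.** *(Robust exponential stability) Let Assumptions 1 and 2 hold, and fix $\bar V$ and $M$. There are $\delta^*,C>0$ with the following property. Let $N\ge T$, $\max\{\delta,\sqrt N\beta\}\le\delta^*$ and $V_M(x_0)\le\bar V$. For every sequence of trees and all $d_k\in\mathbb D$, the closed loop of the soft problem satisfies*

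$$|x_k|\le\mu^{-1/2}(1-\mu/2)^{k/2}|x_0|+C\sqrt N\,\beta. \tag{14}$$

*If $\beta=0$, the origin is thus robustly exponentially stable. The margin $\delta^*$ and the rate are independent of $N$, $N_r$, the weights and the pruning rule.*

*Proof.* Let $W(x)\le\bar V$. Take an optimal nominal trajectory $(\bar z,\bar v)$ for $W(x)$ and a stage $\tau$ as in (9). In every retained scenario, apply $\bar v_0,\dots,\bar v_{\tau-1}$ and then the local feedback. This policy is non-anticipative.

For small $\delta$ we have $|z_l^c-\bar z_l|\le\rho/2$ for $l\le\tau$, so Lemma 3 applies from stage $\tau$. Let $J'$ be the cost of the first $\tau$ stages of scenario $c$. Its total cost is at most

$$J'+2\gamma|z_\tau^c-\bar z_\tau|^2+2\gamma|\bar z_\tau|^2+\gamma\big(\beta_N^2+|\Delta^c|^2\big).$$

By (5) and (9), this is at most $(1+3\varepsilon)W(x)+C(|\Delta^c|^2+\beta_N^2)$. With (11), we obtain (12).

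Since $W(x_0)\le V_M(x_0)\le\bar V$, Lemma 5 applies at every step. Therefore

$$W(x_k)\le(1-\mu/2)^kW(x_0)+2C\beta_N^2/\mu,$$

and (8) gives (14). ■

A restriction on $\delta$ is unavoidable. For $x^+=(2+d)x+u$ with $|d|\le\delta$, every frozen model is stabilizable. Yet $\max_d|x^+|\ge\delta|x|$ for every input, so no controller gives robust convergence when $\delta\ge1$.

### 4.3. Recursive feasibility and stability with hard constraints

On a reduced tree, the shifted previous solution need not be feasible. We construct a new feasible policy at each step by repairing a nominal trajectory.

**Theorem 2.** *(Hard constraints) Fix $\bar V$, and let Assumptions 1–3 hold with $R=\sqrt{\bar V/a}$. There are $\delta^*,C>0$ with the following property. Let $N\ge T$, $\max\{\delta,\sqrt N\beta\}\le\delta^*$, $x_0\in\mathbb S_\delta$ and $V_H(x_0)\le\bar V$. If every tree used is complete, then for all $d_k\in\mathbb D$ and all $k\ge0$ the hard problem is feasible, $x_k\in\mathbb S_\delta\subset\mathbb X$, and (14) holds.*

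The condition $x_0\in\mathbb S_\delta$ cannot be relaxed. By Assumption 3(a), no controller satisfies the constraints robustly from a state outside $\mathbb S_\delta$.

*Proof.* The hard problem does not depend on $M$, so we may choose the value of $M$ used in $W$. We do so in Step 3. The constants in (7) do not depend on this choice.

Let $x\in\mathbb S_\delta$ and $W(x)\le\bar V$. Take $(\bar z,\bar v)$ and $\tau$ as in the proof of Theorem 1, and put $\underline W=a\rho^2/4$. Steps 1–3 show that the hard problem is feasible and satisfies (12).

*Step 1: states near the origin.* If $W(x)\le\underline W$, then $|\bar z_l|\le\rho/2$ for all $l<T$. The policy from Theorem 1 stays in the ball of radius $\rho$ up to stage $\tau$. By Lemma 3 this ball lies in $\mathbb X_f$, and so do all later states. The policy therefore satisfies (3) and (12).

*Step 2: a safe policy close to the nominal trajectory.* We have $|\bar z_j|\le R$ and $p(\bar z_j)\le\bar V/M$ for $j<T$. Since $\tau+r<T$, inequality (4) gives

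$$G_{i,l}(\bar z_j,\bar v_j,0)\le\bar V/M\qquad(j<\tau). \tag{15}$$

Let $0<\eta\le\min\{1,\rho/2\}$ and set $\eta_{T'}=\eta$. For $j=T'-1,\dots,0$, make the following choices, using uniform continuity on $\{|x|\le R+1\}\times\mathbb U\times\mathbb D_1$.

- Choose $\eta_j'\in(0,\eta_{j+1}]$ so that changing each argument of $f$ by at most $\eta_j'$ changes $f$ by at most $\eta_{j+1}$.
- Let $\alpha_j$ be the constant of Lemma 1 for the tolerance $\eta_j'$.
- Choose $0<\eta_j\le\min\{\eta_j',\alpha_j\}$ so that changing $x$ by at most $\eta_j$ changes every $G_{i,l}(x,u,0)$ by at most $\alpha_j/2$.

Put $\alpha(\eta)=\min_j\min\{\eta_j',\alpha_j/2\}$, which does not depend on $M$. Suppose that $\delta\le\alpha(\eta)$ and $\bar V/M\le\alpha(\eta)$.

Let $j<\tau$, $z_j\in\mathbb S_\delta$ and $|z_j-\bar z_j|\le\eta_j$. By (15), $G_{i,l}(z_j,\bar v_j,0)\le\alpha_j$ for all $(i,l)$. Lemma 1 provides a safe input $v_j$ within $\eta_j'$ of $\bar v_j$. Every successor then lies in $\mathbb S_\delta$ and within $\eta_{j+1}$ of $\bar z_{j+1}$.

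Start at $z_0=x$ and make this choice at each node of the retained tree. Up to stage $\tau$, the resulting policy stays in $\mathbb X$ and within $\eta$ of $(\bar z,\bar v)$. Since $|z_\tau|\le\rho$, it can be continued by the local feedback. It is feasible for the hard problem.

*Step 3: its cost.* Suppose $W(x)>\underline W$. The policy of Step 2 incurs no penalty. By Lipschitz continuity, Lemma 3 and (9), scenario $c$ costs at most

$$(1+\varepsilon)W(x)+L\big(\eta+\delta+|\Delta^c|\big)+\gamma\beta_N^2,$$

where $L$ does not depend on $M$ or $\eta$. First choose $\eta$ with $L\eta\le\varepsilon\underline W$. Next fix $M=\bar V/\alpha(\eta)$. Finally choose $\delta^*\le\min\{\alpha(\eta),\delta_c\}$ so small that $L(\delta+|\Delta^c|)\le\varepsilon\underline W$ and that Step 1 and Lemma 5 apply with this $M$. Then (12) holds.

*Step 4: the closed loop.* By Lemma 2, the optimal first input is safe, so every successor lies in $\mathbb S_\delta$. By Lemma 5, every successor also satisfies (13). Hence $\mathbb S_\delta\cap\{W\le\bar V\}$ is robustly invariant, and the hard problem is feasible on it. This set contains $x_0$ because $W\le V_H$. The bound (14) follows as before. ■

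Two extensions follow from the same proof.

- The constraints after stage $r$, including the terminal constraint, may be softened with any $M\ge\bar V/\alpha(\eta)$ and any $M_f$. The constructed policies need no slack, a larger penalty preserves the lower bound in Lemma 5, and Lemma 2 uses only the stages up to $r$.
- If every $G_{i,l}$ is convex in each component of $w$ separately, Assumption 3(c) can be dropped for the ideal tree with $N_r\ge r$. The maximum of $G_{i,l}$ is then attained at a vertex sequence, so (4) gives Lemma 2 directly.

### 4.4. Necessity of the critical scenarios

Let $\mathbb U$ be a box and fix $N>r$. Consider the hard problem at a state $\bar x$ with the nominal scenario only. Write $J(v)$ for its cost without penalties, and $\psi(v)=g_i(z_l(\bar x,v,0))$, where $1\le l\le r_i$.

**Definition 4.** *(Binding constraint) The index $(i,l)$ binds at $\bar x$ if this problem has a unique minimizer $\bar v$ and the following conditions hold.*

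- *We have $\psi(\bar v)=0$. All other state constraints hold strictly, and the terminal state is interior to $\mathbb X_f$.*
- *Some component of $\bar v_0$ is strictly between its bounds. In this component, $\partial\psi\ne0$ and $\partial(J+\lambda\psi)=0$ for some $\lambda>0$.*
- *Each component of $v_1,\dots,v_{l-1}$ on which the function $g_i(z_l(x,v,w))$ depends is, in $\bar v$, at a bound and equal to the corresponding component of $u^i$. Moving it off this bound increases both $\psi$ and $J+\lambda\psi$ at a positive rate.*

*The pattern of the binding constraint is the sign matrix of $\nabla_wG_{i,l}(\bar x,\bar v_0,0)$.*

Thus one state constraint is active, with strict complementarity. The third condition is empty when $l$ is the relative degree. Otherwise it describes braking at full strength.

**Theorem 3.** *(A missing pattern causes a violation) Let Assumptions 1, 2 and 3(a) hold, with $\mathbb U$ a box and $N>r$. Let $(i,l)$ bind at $\bar x$ with pattern $\sigma$. Consider a tree $d^c=\delta\hat d^c$ with fixed $\hat d^c\in\mathbb D_1^N$, fixed weights and a fixed retained set. Suppose that no retained scenario matches $\sigma$.*

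*Then there is $\kappa>0$ such that the following holds for all small $\delta>0$. The state $\bar x$ lies in $\mathbb S_\delta$, and the hard problem is feasible there. If $x_0=\bar x$, an optimal first input is applied, and the disturbances match $\sigma$, then*

$$g_i(x_l)\ge\kappa\delta$$

*for every choice of the later inputs.*

*Proof.* Let $q$ be the direction along the interior component of $v_0$, scaled so that $\nabla\psi(\bar v)^Tq=1$. Then $\nabla J(\bar v)^Tq=-\lambda$.

*Step 1: convergence of the solutions.* For small $t>0$, the sequence $\bar v-tq$ satisfies all state and terminal constraints strictly. For small $\delta$ it is therefore feasible in every scenario, and Assumption 3(a) gives $\bar x\in\mathbb S_\delta$. Letting $\delta\to0$ and then $t\to0$ shows that the optimal values have upper limit at most $J(\bar v)$.

As $\delta\to0$, the steps $\Delta^c$ vanish and every limit point of an optimal $v^c$ is nominally feasible. The weights are positive and $\bar v$ is the unique minimizer. Hence $v^c\to\bar v$ for all $c$, for any choice of optimal solutions.

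*Step 2: some retained scenario has no margin.* We claim that, for small $\delta$,

$$G_{i,l}(\bar x,v_0,d^c)\ge0\quad\text{for some }c\in\widehat{\mathbb C}. \tag{16}$$

Call the components in the third condition of Definition 4 *influential*. For each of them, let $q'$ be the coordinate direction toward its backup bound, scaled so that $\nabla\psi(\bar v)^Tq'=-1$. That condition gives $\nabla J(\bar v)^Tq'<\lambda$. Choose $\zeta>0$ so small that $(1+\zeta)\nabla J(\bar v)^Tq'<\lambda$ for every $q'$.

Then $q$ is a strict descent direction for $J$, and each $q+(1+\zeta)q'$ is a strict descent direction for both $J$ and $\psi$. By Step 1, the same holds for the cost and constraint of each scenario at its optimal inputs, once $\delta$ is small.

Suppose (16) fails. Assign a direction to each retained scenario as follows.

- If all its influential components are at their backup values, use $q$. In this scenario $g_i(z_l^c)=G_{i,l}(\bar x,v_0,d^c)<0$, so the constraint has a margin.
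- Otherwise take the first influential component that is off its backup value, ordered by stage and then by index. Use the corresponding direction $q+(1+\zeta)q'$, which decreases $g_i(z_l^c)$.

The change at any stage depends only on the inputs up to that stage, so non-anticipativity is preserved. A small step respects the input bounds, and the other state and terminal constraints are inactive by Step 1. The step lowers the cost of every scenario, including the discarded ones, which follow the nominal scenario. This contradicts optimality and proves (16).

*Step 3: the missing scenario.* Let $w=\delta\hat w$ match $\sigma$. For each retained $c$, all terms of the inner product

$$\nabla_wG_{i,l}(\bar x,\bar v_0,0)^T(\hat w-\hat d^c)$$

are nonnegative, and at least one is positive. Let $2\kappa>0$ be the smallest of these inner products. Since $v_0\to\bar v_0$, Taylor's theorem gives, for the scenario in (16),

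$$G_{i,l}(\bar x,v_0,w)\ge G_{i,l}(\bar x,v_0,d^c)+2\kappa\delta-o(\delta)\ge\kappa\delta.$$

By (4), $g_i(x_l)\ge\kappa\delta$ for all later inputs. ■

**Corollary 1.** *(Shortest safe robust horizon) Let Assumptions 1–3 hold as in Theorem 2, and let $N\ge T$.*

(i) *If $N_r\ge N_r^*$, Theorem 2 applies to ideal multistage NMPC. It also applies to samNMPC with at most $|\Sigma|+1$ suitably chosen retained scenarios.*

(ii) *Suppose that $\mathbb U$ is a box, and that a constraint whose pattern has $s(\sigma)=N_r^*$ binds at some $\bar x$ with $V_H(\bar x)\le\bar V$. Take any fixed tree, scaled as in Theorem 3, with $N_r<N_r^*$. For all small $\delta$, some disturbance sequence then forces a constraint violation from $\bar x$, although the controllers in (i) are safe from $\bar x$.*

*Proof.* If $N_r\ge N_r^*$, the ideal tree matches every pattern, and retaining one match per pattern keeps it complete. If $N_r<N_r^*$, no scenario matches the pattern in (ii), so Theorem 3 applies. That theorem also gives $\bar x\in\mathbb S_\delta$. ■

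## 5. Case studies

In both examples $d$ is scalar and $\mathbb D=[-\delta,\delta]$.

### 5.1. Transport chain example

Fix $r\ge2$ and signs $e_1,\dots,e_r\in\{\pm1\}$. The state is $(\xi_1,\dots,\xi_r,y)$, with

$$\xi_1^+=(1+e_1d)u,\qquad \xi_j^+=(1+e_jd)\xi_{j-1}\quad(2\le j\le r),\qquad y^+=0.$$

Take $\mathbb U=[-2,2]$, $g=\xi_r-1$, $\mathbb X_f=\mathbb X$, $\phi=0$ and $\varphi=|\xi|^2+y^2+(u-y)^2$. Assumption 1 holds with $\beta=0$.

With $r_1=r$ and any backup input, the indices $l<r$ are inert and

$$G_{1,r}=u\prod_{j=1}^r(1+e_jw_{j-1})-1.$$

Assumption 3 holds for every $R$, with the single pattern $(e_1,\dots,e_r)$.

At $\xi=0$, $y=2r+2$, the part of the nominal cost that depends on $v_0$ is $(v_0-y)^2+rv_0^2$. The unique minimizer has $v_0=1$ and all later inputs zero, with $\lambda=2r+2$. So $(1,r)$ binds, and both parts of Corollary 1 apply for large enough $\bar V$. Every value of $N_r^*$ between $1$ and $r$ occurs for some choice of signs.

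If all signs agree, $N_r=1$ is enough, however long the chain is. If they alternate, then $N_r^*=r$, and the failure at $N_r=r-1$ can be computed exactly. In that ideal tree, the last two factors of the product multiply to $1-d^2\le1$. The constraint becomes $v_0\le(1+\delta)^{2-r}$. When $(1+\delta)^{2r}\le2$, the expected cost decreases in $v_0$ on $v_0\le1$, so this bound is attained. The alternating disturbance then gives

$$\xi_r=(1+\delta)^2>1$$

at time $r$. Thus the ideal tree with $3^{r-1}$ scenarios is unsafe, while the tree with only the nominal and alternating scenarios is safe and exponentially stabilizing for small $\delta$.

### 5.2. Saturated braking example

Consider

$$x_1^+=x_1+x_2,\qquad x_2^+=x_2+u+d,\qquad |u|\le1,\qquad x_1\le1,$$

with positive definite quadratic costs and $\mathbb X_f=\mathbb X$. Use the backup input $-1$, and choose $r\ge2$ with $r(r-1)/2\ge(1+r)R$. Then

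$$G_{1,l}=x_1+lx_2+(l-1)u-\tfrac12(l-1)(l-2)+\sum_{j<l}(l-1-j)w_j-1.$$

Assumption 3(a) holds because the position is nondecreasing in all past inputs. For (b), the index $l=1$ is inert. If $u>-1$, a slightly smaller input makes all other inequalities strict. If $u=-1$, then $G_{1,l}=h_{1,l}$ for $l<r$, and $G_{1,r}(x,-1,0)<0$ by the choice of $r$. Part (c) holds with patterns of the form $(+,\dots,+,0)$.

The scenario $d\equiv\delta$ matches all these patterns. Hence Theorem 2 applies with $N_r=1$ and two retained scenarios, although braking may take many steps. Here $\beta=\delta$, so (14) gives convergence to a ball of radius $C\sqrt N\delta$.

## 6. Conclusion

Under Assumptions 1 and 2, with a long horizon, small uncertainty and a common equilibrium, the offset in the stability bound for multistage NMPC and samNMPC can be removed, uniformly over all trees. Under Assumption 3, hard constraint satisfaction depends on which sign patterns the tree retains. Retaining all patterns is sufficient, and each binding pattern is necessary. This identifies a class of plants for which a robust horizon of one is provably enough.

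The results assume globally solved optimization problems and do not provide a sharp value of $\delta^*$. They do not cover large uncertainty, or constraints whose best defense cannot be described by backup inputs. Whether the factor $\sqrt N$ can be removed when $\beta>0$ is also left open.
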